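# A Sharp Threshold for the Scale Bound in Accelerated Failure Time Models with Skew-Normal Scale Mixture Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the error in an accelerated failure time model is a nonparametric scale mixture of skew-normal distributions, the likelihood is unbounded unless the scales have a lower bound $\ell_n$. We study how this bound affects the maximum likelihood estimator of the regression coefficients when $n^{-1+\varepsilon}\le \ell_n\le n^{-\varepsilon}$. We assume smooth non-normal errors such as the skew-t, bounded continuous covariates, independent censoring with sufficient follow-up, and a compact identifying parameter set. The bound has no first-order effect if and only if $\sqrt n\,\ell_n\to\infty$. Otherwise the estimator is not asymptotically linear, and hence not efficient. If the bound is drawn log-uniformly from a polynomial range below $n^{-1/2}$, the local asymptotic minimax risk exceeds twice the efficiency bound. For symmetric uncensored errors, the estimator is efficient exactly above the threshold. In that case we also find the limit of its risk, in logarithmic mean, for $\ell_n=n^{-a}$ with $1/2<a<1$.

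## 1 Introduction

The accelerated failure time (AFT) model is a linear regression for a log failure time that may be censored. Its slopes can be estimated efficiently without a parametric error distribution by kernel smoothing (Zeng and Lin, 2007) or by splines (Ding and Nan, 2011). Both methods require a choice of smoothing parameter.

Mixture likelihoods in the sense of Kiefer and Wolfowitz (1956) appear to avoid this choice. Seo and Kang (2023) modeled the error as a normal scale mixture with an unspecified mixing distribution. Oh, Lee, Kang and Seo (2024) added skewness through the semiparametric skew-normal scale mixture (SSNSM). Their simulations suggest that the maximum likelihood estimator (MLE) adapts to the error distribution with little loss of efficiency.

One choice nevertheless remains. The likelihood becomes unbounded when a residual is zero and a scale tends to zero, so the scales need a lower bound, which we call the *floor*. The consistency theorem of Oh et al. (2024) assumes a fixed floor. This excludes the t and skew-t errors of their simulations, while their algorithm is stated with no floor at all. To cover these errors, the floor has to tend to zero.

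Existing theory suggests that a very small floor is harmless. Tanaka and Takemura (2006) proved consistency in finite mixtures with floors as small as $\exp(-n^{a})$, $a<1$. For the center of a nonparametric normal scale mixture, Han, Shetty and Shkrob (2026) obtained oracle rates up to a factor that is polylogarithmic in $n$ and in the range of scales. Van der Vaart (1996) proved efficiency of the joint MLE in several mixture models, including a symmetric scale mixture with scales bounded away from zero. None of these results decides whether efficiency survives a vanishing floor.

We show that it can fail. Under conditions (C1)–(C4) below, and for floors between $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$, the floor is negligible exactly when it is of larger order than $n^{-1/2}$. Below that order, the MLE follows accidental clusters of residuals. On average over floors, this adds more variance than the whole efficiency bound. Both results allow skewness and covariate-dependent censoring. For symmetric uncensored errors, we identify the added risk exactly, in logarithmic mean over $n$.

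The main difficulty is that the fitted mixture can place components on about $\log n$ interacting scales. We separate these scales with the IMS localization formula from spectral theory (Cycon et al., 1987). The estimator then maximizes a multiscale random field minus a nearly convex penalty. A related Gaussian problem was studied in physics by Fyodorov, Le Doussal and Rosso (2010). We compute the variance of the maximizer by rescaling the penalty, as is done for Brownian motion with parabolic drift (see Janson, 2013). We then sum increments of the expected maximum over scales, in the spirit of Dekking and Host (1991).

Section 2 gives the model and conditions. Section 3 describes the contribution of small components, and Section 4 states the results for the MLE. Section 5 discusses their limits. Proofs are in the appendices.

## 2 Accelerated failure time models

### 2.1 Model and estimator

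Let $z=(1,x^\top)^\top\in\mathbb R^d$ and $\vartheta=(b_0,\beta^\top)^\top$. The model is $\log T=z^\top\vartheta+\epsilon$, where $\epsilon$ is independent of $x$ and has density

$$f_{\lambda,Q}(e)=\int\sigma^{-1}k_\lambda(e/\sigma)\,dQ(\sigma),\qquad k_\lambda(u)=2\phi(u)\Phi(\lambda u)$$

(Azzalini, 1985; Branco and Dey, 2001). Thus $\epsilon=\sigma W$, with independent $\sigma\sim Q$ and $W\sim k_\lambda$. Write $S_{\lambda,Q}$ for its survival function and $\theta=(\vartheta,\lambda)$. A star marks true values.

The censoring time $C\in(0,\infty]$ is independent of $T$ given $x$. We observe $n$ independent copies of $O=(x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Put

$$R=\log Y-z^\top\vartheta_*,\qquad \bar G(t\mid x)=P(\log C-z^\top\vartheta_*\ge t\mid x).$$

With $e=\log Y-z^\top\vartheta$, one observation contributes $p_{\theta,Q}=f_{\lambda,Q}(e)^\delta S_{\lambda,Q}(e)^{1-\delta}$. This is a probability density for a measure $\mu$ determined by the law of $(x,C)$. Define

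$$\mathcal L_n(\theta,Q)=\sum_{i=1}^n\log\frac{p_{\theta,Q}}{p_*}(O_i),\qquad H^2(\theta,Q)=\int(\sqrt{p_{\theta,Q}}-\sqrt{p_*})^2d\mu .$$

The MLE with floor $\ell$ is any measurable maximizer of $\mathcal L_n$, to within $1/n$, over $\theta\in\Theta$ and all distributions $Q$ on $[\ell,\infty)$. Its regression part is denoted by $\hat\vartheta(\ell)$. A sequence of floors is *admissible* if $n^{-1+\varepsilon}\le\ell_n\le n^{-\varepsilon}$ for some $\varepsilon>0$.

### 2.2 Conditions and the efficiency bound

The following conditions are assumed throughout.

- **(C1)** The covariate $x$ is bounded and has a bounded Lebesgue density, or there is no covariate.
- **(C2)** $P(\log C>z^\top\vartheta_*)>0$, $P(|\log C-z^\top\vartheta_*|\le t)=O(t)$ as $t\downarrow0$, and $E(\log C)_-<\infty$.
- **(C3)** The error is not normal, $\int\sigma\,dQ_*<\infty$, and $\int\sigma^{-j}dQ_*<\infty$ for every $j\ge1$.
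- **(C4)** $\Theta$ is compact with $\theta_*$ in its interior. For each $t>0$, $H(\theta,Q)$ is bounded away from zero over all $Q$ and all $\theta\in\Theta$ with $|\theta-\theta_*|\ge t$.

Condition (C3) covers skew-t and skew-slash errors with finite mean, and skew-normal errors with $\lambda_*\ne0$. At the normal distribution the information is singular even parametrically (Hallin and Ley, 2012). By Lemma 2, every sufficiently small closed ball about $\theta_*$ satisfies (C4).

Let $g:(0,\infty)\to\mathbb R^{d+1}$ be bounded and compactly supported, with $\int g\,dQ_*=0$. Let $P^g_{n,y}$ be the law of the sample when

$$\theta=\theta_*+y/\sqrt n,\qquad dQ=(1-y^\top g/\sqrt n)\,dQ_* .$$

This submodel has score $\psi^g=(\dot p_*-p_{\theta_*,gQ_*})/p_*$, where the dot denotes the gradient in $\theta$. Its information is $I^g=\operatorname{Var}\psi^g$. The efficient information $I$ is the infimum of these matrices, and it is positive definite by Lemma 2.

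Let $\Sigma$ be the $\vartheta$-block of $I^{-1}$, and write $|h|_*^2=h^\top\Sigma^{-1}h$. For the loss $n|\hat\vartheta-\vartheta|_*^2$, the efficiency bound is $d$.

An estimator is *asymptotically linear* if its error is $n^{-1}\sum_i\varphi(O_i)+o_P(n^{-1/2})$ for a fixed, centered, square-integrable $\varphi$. It is *efficient* if $\varphi$ is the efficient influence function.

## 3 Small components of a skew-normal scale mixture

Measure residuals, scales and coefficients in units of $n^{-1/2}$. A component with scale $v$ around the hyperplane $u=z^\top h$ then has the shape

$$\kappa_{v,h}(x,u)=v^{-1/2}k_{\lambda_*}\{(u-z^\top h)/v\}.$$

Use the inner product

$$\langle a,b\rangle=c_*^{-1}E\Big[\bar G(0\mid x)\int a(x,u)b(x,u)\,du\Big],$$

with $c_*$ chosen so that $\|\kappa_{v,h}\|=1$. Let $\xi$ be the corresponding white noise, that is, the centered Gaussian process with $E\xi(a)\xi(b)=\langle a,b\rangle$. For a compact set $\mathcal A$ of scales, define

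$$V_{\mathcal A}(h)=\sup_{w\ge0}\Big\{\xi(\rho_{w,h})-\tfrac12\|\rho_{w,h}\|^2\Big\},\qquad \rho_{w,h}=\int_{\mathcal A}\kappa_{v,h}\,dw(v).$$

Appendix B shows that this approximates the log-likelihood gained by fitting small components to noise. Put

$$m(L)=EV_{[e^{-L},1]}(0),\qquad M(L)=E\sup_{h\in[0,1]^d}V_{[e^{-L},1]}(h).$$

The difference $M(L)-m(L)$ is the expected gain from choosing the hyperplane.

**Theorem 1.** *The limit $\Gamma=\lim_{L\to\infty}\{M(L)-m(L)\}/L$ exists, and $d<\Gamma<\infty$.*

*Proof.* See Appendix A. ∎

A single component at the smallest scale already gives the rate $d$. The strict inequality comes from the freedom to fit components at all scales.

## 4 Maximum likelihood with a vanishing floor

### 4.1 The threshold

We use the floor $n^{-1/4}$ as a reference.

**Theorem 2.** *Assume (C1)–(C4), and let $\ell_n$ be admissible.*

*(i) $\sqrt n\{\hat\vartheta(\ell_n)-\hat\vartheta(n^{-1/4})\}\to0$ in probability if and only if $\sqrt n\,\ell_n\to\infty$.*

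*(ii) Suppose that $\sqrt n\,\ell_n\not\to\infty$. Then either $\hat\vartheta(\ell_n)$ is not $\sqrt n$-consistent, or no nonzero linear combination of its coordinates is asymptotically linear. In particular, $\hat\vartheta(\ell_n)$ is not efficient.*

When the relevant scores are orthogonal to those for $Q$, the estimator is efficient above the threshold.

**Theorem 3.** *Assume (C1)–(C4), and let $\ell_n$ be admissible.*

*(i) Suppose that $\log C-x^\top\beta_*$ is independent of $x$, as when there is no censoring. If $\sqrt n\,\ell_n\to\infty$, then $\hat\beta(\ell_n)$ is asymptotically normal and efficient. Its asymptotic variance is the same as if the error distribution were known up to location.*

*(ii) Suppose that $\lambda_*=0$ and there is no censoring. Then $\hat\vartheta(\ell_n)$ is efficient if and only if $\sqrt n\,\ell_n\to\infty$.*

*Proof.* Both theorems are proved in Appendix C. ∎

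### 4.2 Risk below the threshold

Let $\operatorname{loss}_n(t)=\min\{n|t|_*^2,(\log n)^K\}$, where $K$ is a sufficiently large constant. Lower bounds for this loss also hold for the untruncated loss.

**Theorem 4.** *Assume (C1)–(C4).*

*(i) Let $\ell_n=n^{-A}$, where $A$ is independent of the data and uniform on $[a_1,a_2]$, with $1/2\le a_1<a_2<1$. Let $\vartheta_{n,y}$ be the regression vector under $P^g_{n,y}$. Then*

$$\sup_g\ \lim_{r\to\infty}\ \liminf_{n\to\infty}\ \sup_{|y|\le r}E^g_{n,y}\operatorname{loss}_n\{\hat\vartheta(\ell_n)-\vartheta_{n,y}\}\ \ge\ d+\Gamma\ >\ 2d .$$

*(ii) Suppose that $\lambda_*=0$ and there is no censoring. Put $\mathcal R_n(a)=E_*\operatorname{loss}_n\{\hat\vartheta(n^{-a})-\vartheta_*\}$. If $0<a<1/2$, then $\mathcal R_n(a)\to d$. If $1/2<a<1$, then*

$$\frac1{\log N}\sum_{n=2}^N\frac{\mathcal R_n(a)}n\ \longrightarrow\ d+\Gamma .$$

*Proof.* See Appendix D. ∎

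**Remark 1.** The limit in (ii) is the same for all $a\in(1/2,1)$, so the averaged risk jumps at $a=1/2$. In both parts, $\Gamma$ is a variance term. It is produced by the arrangement of a vanishing fraction of the observations, those closest to the true regression hyperplane.

## 5 Discussion

The floor is usually treated as a numerical safeguard. For the SSNSM likelihood it is a tuning parameter with a first-order effect. A floor such as $n^{-1/4}$ accommodates skew-t errors and avoids the loss described here.

The results have limits. Theorem 2 holds for every admissible sequence, but the constant in Theorem 4 is obtained after averaging over floors or sample sizes. We do not prove that the risk converges along each sequence. Above the threshold, efficiency is proved only in the cases of Theorem 3. Floors of order $1/n$ or smaller, discrete covariates and the mean-corrected intercept are not covered.

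## Appendix A: Proof of Theorem 1

We write $\lesssim$ for an inequality up to a constant. The positive constants $c$ and $K$ may change from line to line.

### A.1 Basic properties

By (C1), $E\exp\{-(z^\top h)^2/4\}\lesssim\min(1,|h|^{-1})$. Since $k_\lambda\le2\phi$, it follows that for $v\le v'$,

$$0\le\langle\kappa_{v,h},\kappa_{v',h'}\rangle\lesssim(v/v')^{1/2}\min\{1,v'/|h-h'|\}.\tag{A1}$$

For $h=h'$, this inner product does not depend on $h$ and has exact order $(v/v')^{1/2}$. Its positivity gives $V_{\mathcal A\cup\mathcal A'}\le V_{\mathcal A}+V_{\mathcal A'}$.

Let $\mathcal A_j=[e^j,e^{j+1}]$. Suppose that $w\ge0$ maximizes $\int y\,dw-\frac12\|\rho_{w,h}\|^2$, for a continuous function $y$ on $\mathcal A$. The first-order conditions give

$$\langle\kappa_{v,h},\rho_{w,h}\rangle\ge y(v)\ \text{ with equality $w$-a.e.},\qquad\text{so}\qquad w(\mathcal A_j)\lesssim\sup_{\mathcal A_j\cap\mathcal A}y_+ .\tag{A2}$$

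The maximum equals $\frac12\|\rho_{w,h}\|^2$.

The law of the field $\xi(\kappa_{v,h})$ is invariant under $(v,h)\mapsto(qv,qh+t)$. Put

$$X_j(h)=\sup_{v\in\mathcal A_j}\{|\xi(\kappa_{v,h})|+v|\nabla_h\xi(\kappa_{v,h})|\}.$$

The supremum of $X_j$ over a cube of side $e^j$ has a sub-Gaussian law that depends on neither $j$ nor the cube. A union bound gives a sub-Gaussian variable $X$ such that

$$X_j(h)\le X\{1+|j|+\log(1+|h|)\}^{1/2}\quad\text{for all }j,h.\tag{A3}$$

Using the optimal weights for $h$ at $h'$, and conversely, we obtain

$$|V_{\mathcal A}(h)-V_{\mathcal A}(h')|\lesssim|h-h'|\sum_{j:\mathcal A_j\cap\mathcal A\ne\emptyset}e^{-j}\sup_{[h,h']}X_j^2.\tag{A4}$$

**Lemma 1.** *Let $L$ be large and $\Lambda=L^{10}$. Let $\mathcal A,\mathcal A'\subset[e^{-2L},1]$, with $\min\mathcal A\ge\Lambda\max\mathcal A'$. There are independent white noises $\xi_1,\xi_2$ and a variable $\Xi\ge0$ with $E\Xi\le1$ such that*

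$$V_{\mathcal A\cup\mathcal A'}(h)\ge V^{(1)}_{\mathcal A}(h)+V^{(2)}_{\mathcal A'}(h)-\Xi,\qquad h\in[0,1]^d .$$

*Here $V^{(i)}$ is computed from $\xi_i$.*

*Proof.* Let $\Pi$ be the projection on frequencies in $u$ of size at most $\Lambda^{1/2}/\min\mathcal A$. Take an independent copy $\xi'$ of $\xi$, and set

$$\xi_1=\xi\Pi+\xi'(1-\Pi),\qquad \xi_2=\xi'\Pi+\xi(1-\Pi).$$

These are independent white noises. We have $\|(1-\Pi)\kappa_{v,h}\|\lesssim\Lambda^{-1/4}$ on $\mathcal A$ and $\|\Pi\kappa_{v,h}\|\lesssim\Lambda^{-1/4}$ on $\mathcal A'$. By Dudley's bound, the supremum of $|(\xi-\xi_i)(\kappa_{v,h})|$ over the corresponding set is $O(\Lambda^{-1/4}L^{1/2})$ in $L^2$.

By (A2) and (A3), the two optimal measures have mass $O(L^{3/2})$ in $L^2$. Use their sum as a candidate for $V_{\mathcal A\cup\mathcal A'}$. The expected loss is $O(\Lambda^{-1/4}L^2+\Lambda^{-1/2}L^3)=o(1)$. ∎

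### A.2 Existence of the limit

The function $m$ is subadditive, so $m(L)/L$ tends to a finite limit $m_\infty$, and $m(L)\ge m_\infty L$. The variable $\{2V_{\mathcal A}(h)\}^{1/2}$ is 1-Lipschitz in the noise. Gaussian concentration on a grid of $e^{O(L)}$ points and (A4) give $M(L)\lesssim L$.

Put $\Lambda=(L+L')^{10}$, and apply Lemma 1 to $[e^{-L},1]$ and $[e^{-L-L'}/\Lambda,e^{-L}/\Lambda]$. First maximize $V^{(1)}$. Then maximize $V^{(2)}$ over a subcube of side $e^{-L}/\Lambda$ that contains the first maximizer. Independence, scale invariance and (A4) give, for large $L+L'$,

$$M\{L+L'+10\log(L+L')\}\ge M(L)+M(L')-2.\tag{A5}$$

Repeated doubling gives lengths $L_i\le2^i(L+K\log L)$ with $M(L_i)\ge2^i\{M(L)-2\}$. For large $t$, choose $L_i\in[\sqrt t,3\sqrt t]$, and join $\lfloor t/(L_i+10\log t)\rfloor$ copies by (A5). Since $M$ is increasing,

$$\liminf_{t\to\infty}\frac{M(t)}t\ge\frac{M(L)-2}{L+K\log L}.$$

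Hence $M(L)/L$ has a finite limit $M_\infty$, and

$$M(L)\le M_\infty L+K\log L.\tag{A6}$$

Thus $\Gamma=M_\infty-m_\infty$ exists.

### A.3 The strict inequality

Let $\Lambda=L^{10}$. Apply Lemma 1 with $\mathcal A=[e^{-L}/\Lambda,1/\Lambda]$ and $\mathcal A'=\{v\}$, where $v=e^{-L}/\Lambda^2$.

Take two subcubes of side $1/3$ at distance at least $1/3$. Each contains a grid of at least $e^{dL}$ points with spacing $v\Lambda$. By (A1), the variables $\xi_2(\kappa_{v,h})$ on a grid have correlations $O(1/\Lambda)$. Let $h_1,h_2$ be their maximizers on the two grids. Slepian's comparison with an equicorrelated vector shows that, with probability $1-O(1/L)$,

$$V^{(2)}_{\mathcal A'}(h_i)=\tfrac12\xi_2(\kappa_{v,h_i})_+^2\ge dL-K\log L,\qquad i=1,2.$$

Condition on $\xi_2$. Let $\rho_i$ be the optimal function in $V^{(1)}_{\mathcal A}(h_i)$, and put

$$\Delta=V^{(1)}_{\mathcal A}(h_1)-V^{(1)}_{\mathcal A}(h_2),\qquad a=\sum_{0\le j\le L}\kappa_{e^{-j}/\Lambda,\,h_1}.$$

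The gradient of $\Delta$ in the noise is $\rho_1-\rho_2$, and $E\Delta=0$. The Gaussian Poincaré inequality therefore gives $E\Delta^2\lesssim L$. Also $\|a\|^2\lesssim L$ by (A1).

By (A2), each term $\kappa$ of $a$ satisfies $\langle\rho_1,\kappa\rangle\ge\xi_1(\kappa)_+$. By (A1), $E\langle\rho_2,a\rangle=o(1)$. Gaussian integration by parts and Hölder's inequality now give

$$cL\le E\langle\rho_1-\rho_2,a\rangle=E[\Delta\,\xi_1(a)]\lesssim(E|\Delta|)^{1/2}L^{1/4}L^{1/2}.$$

Therefore $E|\Delta|\ge c\sqrt L$. Choosing the point $h_i$ with the larger value of $V^{(1)}_{\mathcal A}$ yields

$$M(L+2\log\Lambda)\ge m(L)+dL+c\sqrt L-K\log L.$$

With (A6), this gives $(\Gamma-d)L\ge c\sqrt L-K\log L$. The right side is positive for large $L$. ∎

## Appendix B: Decomposition of the profile likelihood

Write $\|\cdot\|_2$ for the $L^2(P_*)$ norm and $\mathbb G_n=\sqrt n(\mathbb P_n-P_*)$. If $p$ is at Hellinger distance $H$ from $p_*$, then

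$$\Big|\int a(p-p_*)\,d\mu\Big|\le2H\|a\|_2+H^2\|a\|_\infty.\tag{B1}$$

By (C2), there are $\tau>0$ and a set $\mathcal X$ of positive probability on which $\bar G(\tau\mid x)\ge c$.

### B.1 Identification

**Lemma 2.** *There is a bounded vector function $\chi(O)$ with mean zero under $(\theta_*,Q)$ for every $Q$, such that $\operatorname{Cov}(\chi,\dot p_*/p_*)$ has rank $d+1$. Consequently $I$ is positive definite. Moreover, $|\theta-\theta_*|\lesssim H(\theta,Q)$ for all $Q$ and all $\theta$ in a fixed neighborhood of $\theta_*$. Under (C4), this holds on $\Theta$.*

*Proof.* Put $\alpha=\arctan\lambda_*$. The variable $W$ is one coordinate of a standard bivariate normal vector conditioned on a half-plane. Polar coordinates give

$$\int_0^\infty r^\zeta f_{\lambda_*,Q}(\pm r)\,dr=\frac{\mathcal M_Q(\zeta)A_\pm(\zeta)}\pi,\qquad A_\pm(\zeta)=\int_0^{\pi/2\pm\alpha}\sin^\zeta t\,dt.\tag{B2}$$

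Here $\mathcal M_Q(\zeta)=E(\sigma\varrho)^\zeta$, with $\varrho$ an independent standard Rayleigh variable. The gamma factor $E\varrho^\zeta$ decays exponentially on vertical lines.

We can write $A_-(\zeta)=\int_0^bt^\zeta\omega(t)\,dt$, where $0<b\le1$, $\omega$ is nondecreasing and $\omega(0)=1$. Then

$$(\zeta+1)b^{-\zeta-1}A_-(\zeta)=1+\int\{1-(t/b)^{\zeta+1}\}\,d\omega(t).$$

For $\operatorname{Re}\zeta>-1$, the right side has real part at least one. Thus $1/A_-$ is analytic there and grows at most linearly on vertical lines.

Let $\varphi\in C_c^\infty(0,\tau)$, with Mellin representation $\varphi(r)=(2\pi i)^{-1}\int r^\zeta\hat\varphi(\zeta)\,d\zeta$. Extend it to the negative axis by

$$\varphi(-r)=-\frac1{2\pi i}\int r^\zeta\hat\varphi(\zeta)\frac{A_+(\zeta)}{A_-(\zeta)}\,d\zeta .$$

Shifting the contour shows that $\varphi$ is smooth on $\mathbb R$ and that it and all its derivatives are bounded. By (B2), $\int\varphi f_{\lambda_*,Q}=0$ for every $Q$.

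We claim that the functionals $\varphi\mapsto\int\varphi'f_*$ and $\varphi\mapsto\int\varphi\,\partial_\lambda f_*$ are linearly independent. Up to nonzero constants, they integrate $\hat\varphi$ along $\operatorname{Re}\zeta=1/2$ against

$$\zeta\mathcal M_*(\zeta-1)\Big\{A_+(\zeta-1)+A_-(\zeta-1)\frac{A_+(\zeta)}{A_-(\zeta)}\Big\}\quad\text{and}\quad\mathcal M_*(\zeta)\cos^\zeta\!\alpha\,\Big\{1+\frac{A_+(\zeta)}{A_-(\zeta)}\Big\}.$$

Both functions decay exponentially, so their inverse Mellin transforms are real analytic. A linear relation between the transforms on $(0,\tau)$ therefore holds everywhere. It implies that, for some constant $c_1$,

$$\frac{\mathcal M_*(\zeta)}{\mathcal M_*(\zeta-1)}=c_1\zeta\,\frac{A_+(\zeta-1)A_-(\zeta)+A_-(\zeta-1)A_+(\zeta)}{\cos^\zeta\!\alpha\,\{A_+(\zeta)+A_-(\zeta)\}}.$$

By Landau's theorem, the Mellin transform of a positive measure is singular at a finite abscissa of convergence. Hence all positive moments are finite, and the identity holds for all $\zeta>0$.

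If $\alpha\neq0$, the smaller of $A_\pm(\zeta)$ is $O(\cos^\zeta\!\alpha/\zeta)$, so the right side is bounded as $\zeta\to\infty$. Then $\sigma\varrho$ would be bounded, which is false. If $\alpha=0$, the beta integral reduces the identity to constancy of $E\sigma^\zeta/E\sigma^{\zeta-1}$. Then $\sigma$ is degenerate and the error is normal, contrary to (C3). This proves the claim.

Choose $\varphi_1,\varphi_2$ on which the two functionals form a nonsingular matrix, and set

$$\chi=\big(\delta\,1_{\mathcal X}(x)\,z\,\varphi_j(R)/\bar G(R\mid x)\big)_{j=1,2}.$$

Its mean vanishes at $(\theta_*,Q)$ and has second derivatives in $\theta$ that are bounded uniformly in $Q$. The Jacobian at $\theta_*$ is weakly continuous in $Q$. It is injective at $Q_*$, because $E[zz^\top1_{\mathcal X}]$ is nonsingular. Since $\chi$ is orthogonal to all scores for $Q$, the matrix $I$ is positive definite.

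Finally, put $\Delta(Q)=\int_{-\infty}^0|f_{\lambda_*,Q}-f_*|$. Restricting to uncensored observations with $x\in\mathcal X$ gives the first inequality below for $\theta$ near $\theta_*$, and (B2) gives the second:

$$\Delta(Q)\lesssim H(\theta,Q)+|\theta-\theta_*|,\qquad|\mathcal M_Q(it)-\mathcal M_*(it)|\lesssim\min\{(1+|t|)\Delta(Q),e^{-|t|/2}\}.\tag{B3}$$

If $H$ and $|\theta-\theta_*|$ are small, $Q$ is therefore weakly close to $Q_*$. Taylor's formula then gives $|\theta-\theta_*|\lesssim|E_{\theta,Q}\chi|\lesssim H$. If $H$ is not small, the bound is trivial. ∎

### B.2 Uniform bounds

Fix $0<\gamma\le\min(\varepsilon/32,1/200)$, and put $s_j=n^{-j\gamma}$ and $s=s_7$. All bounds are uniform over floors in $[n^{-1+32\gamma},s_{32}]$. We use the following terms.

- $a\preceq b$ means $a\le(\log n)^Kb$ for some constant $K$ and all large $n$.
- An event holds *with high probability* (w.h.p.) if its complement has probability $O((\log n)^{-j})$ for every $j$.
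- A pair $(\theta,Q)$ is *local* if $H(\theta,Q)\preceq n^{-1/2}$. By Lemma 2, this implies $|\theta-\theta_*|\preceq n^{-1/2}$.

Statements about local pairs, or about $|h|\preceq1$, hold uniformly for each fixed choice of the logarithmic powers.

We replace $Q_*$ by $Q_*(\cdot\mid\sigma\ge s)$. By (C3), this changes the law of the sample by $O(n^{-j})$ in total variation, for every $j$. The functions $\psi^g\sqrt{p_*}$ change by $o(1)$ in $L^2(\mu)$, by pointwise convergence and bounded fourth moments of the scores.

**Lemma 3.** *(a) Let $t\in\{s_1,s\}$. Suppose that $Q$ has floor $t$ and $\Delta(Q)\preceq n^{-1/2}$. Then $f_{\lambda_*,Q}-f_*$ and its derivatives in $e$ and $\lambda$ have $L^1$ norm $O(n^{-1/2}t^{-2})$. In particular, $\|f_{\lambda_*,Q}-f_*\|_\infty\lesssim n^{-1/2}t^{-2}$.*

*(b) For local pairs, $\sigma\le\tau/2$ and each fixed $j$, we have $Q((0,\sigma])\lesssim H\sqrt\sigma+H^2+\sigma^j$.*

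*Proof.* (a) Mellin inversion and (B3) bound the difference and its $\lambda$-derivative by $\preceq n^{-1/2}/|e|$. Use this for $1/n\le|e|\le n^2$. The interval $|e|<1/n$ contributes $O(1/(nt))$. The tails are controlled by $Q((n,\infty))\lesssim\Delta(Q)+1/n$. Hence these two $L^1$ norms are $\preceq n^{-1/2}$.

For the derivative in $e$, use the interpolation inequality $\|a'\|_{L^1}\lesssim\|a\|_{L^1}^{1-1/j}\|a^{(j)}\|_{L^1}^{1/j}$ with $j>1/\gamma$. Here $\|a^{(j)}\|_{L^1}\lesssim t^{-j}$.

(b) Take $a=(-1)^j(b*b)^{(2j)}$, where $b$ is a smooth even bump supported in $(-1/2,1/2)$. Its Fourier transform is nonnegative, and $|W|$ is half-normal. Hence $Ea(tW)\ge0$ for all $t$, and $Ea(tW)\ge c$ for $0<t\le1$.

Apply (B1) to $\delta1_{\mathcal X}\,a\{(\log Y-z^\top\vartheta)/\sigma\}/\bar G(R\mid x)$. Its second moment under $P_*$ is $O(\sigma)$. Its mean under $P_*$ is $O(\sigma^{2j})$, because $f_*$ has bounded derivatives and the moments of $a$ below order $2j$ vanish. ∎

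For a local pair with floor $s$, part (b) gives $\int\sigma^{-2}dQ=O(1)$. This bounds the Fisher information for $\theta$. Such a pair therefore stays local when $\theta$ moves by $\preceq n^{-1/2}$.

Let $\mathcal O_n=\{|R|\le n^3,\ p_*\ge n^{-7}\}$. Then $P_*(\mathcal O_n^c)\lesssim n^{-3}$, so the sample lies in $\mathcal O_n$ w.h.p.

We next construct nets by moment matching (Ghosal and van der Vaart, 2001), applied to $\log\sigma$ as in Han et al. (2026). The skew-normal density, its survival function and their first derivatives are bounded and analytic on $|\arg(\pm u)|\le\pi/8$. On each unit interval of $\log\sigma$ with $\sigma\ge1/n$, the kernel and its $\theta$-gradient are thus within $n^{-K}$ of polynomials of degree $O(\log n)$. On $\{|R|\le n^3\}$, mass above a large power of $n$ can be moved to that scale with the same accuracy.

Matching moments leaves $O(\log^2n)$ atoms. Discretizing these atoms and $\theta$ gives a uniform $n^{-K}$-net for $(p_{\theta,Q},\dot p_{\theta,Q})$ on $\{|R|\le n^3\}$, with log-cardinality $\preceq1$. Two bounds follow w.h.p.:

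$$\mathcal L_n(\theta,Q)\le-nH^2(\theta,Q)+(\log n)^K,\tag{B4}$$

$$|\mathbb G_na|\preceq\|a\|_2+n^{-1/2}\|a\|_\infty+n^{-2}.\tag{B5}$$

For (B4), apply Markov's inequality to the square root of the likelihood ratio of each upper bracket, as in Wong and Shen (1995). Bound (B5) is Bernstein's inequality with a union bound. It is uniform over functions built from finitely many such mixtures by operations with Lipschitz constant $n^{O(1)}$ on $\mathcal O_n$. All classes used below have this form.

### B.3 The profile likelihood with a large floor

Let $\mathrm{pl}_\ell(h)$ be the supremum of $\mathcal L_n$ with floor $\ell$ and $\vartheta=\vartheta_*+h/\sqrt n$.

**Lemma 4.** *Fix $\eta>0$. W.h.p., the function $D=-\mathrm{pl}_s$ has the following property. There are vectors $b(h)$ with $|D(h)|+|b(h)|\preceq1$ such that, for $|h|,|y|\preceq1$,*

$$c_0|y|^2-O(n^{-c})\le D(h+y)-D(h)-b(h)^\top y\le\tfrac12(1+\eta)|y|_*^2+O(n^{-c}).\tag{B6}$$

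*Here $c_0>0$ is a constant.*

*Proof. Step 1: expansion of the scores.* Consider local pairs with floor $s$ and $Q\ge sQ_*/2$. Write $p=p_{\theta,Q}$ and $\psi=(\dot p-p_{\theta,gQ_*})/p$. A bar denotes multiplication by $1_{\mathcal O_n}$.

The observed score is a conditional mean of the complete-data score. Jensen's inequality, applied to $e^{W^2/4}$, gives

$$|\psi|\lesssim s^{-1}\{1+E(W^2\mid O)\}\lesssim s^{-1}\log\{K/(sp)\}.$$

Integrating the corresponding bound for $\nabla\log p_{\theta,Q_*}$ shows that $p_{\theta,Q_*}\ge n^{-8}$ on $\mathcal O_n$. Hence $|\bar\psi|\preceq1/s$. Also $\int\psi p=0$, $\|\psi\|_{L^4(p)}\lesssim1/s$ and $\int_{\mathcal O_n^c}p\preceq1/n$. Therefore $\sqrt n\int\bar\psi p=O(n^{-c})$.

Apply Lemma 3(a) to the identity $(\psi-\psi^g)p_*=(\psi p-\psi^gp_*)-\psi(p-p_*)$. The censored terms are bounded by the $L^1$ norms in that lemma, and changing $\theta$ costs $O(s^{-2}|\theta-\theta_*|)$. We obtain $\|\bar\psi-\bar\psi^g\|_2^2\preceq n^{-1/2}s^{-3}$. By (B1) and (B5),

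$$\sqrt n\,\mathbb P_n\psi=\sqrt n\,\mathbb P_n\bar\psi^g-\sqrt n\int\bar\psi^gp+O(n^{-c}),\qquad\int\bar\psi^g\psi^\top p=I^g+O(n^{-c}).\tag{B7}$$

*Step 2: a lower bound for the profile.* As in Murphy and van der Vaart (2000), we move along a nearly least favorable path. Starting from a local pair with $Q\ge sQ_*$, take

$$y\mapsto(\theta+y/\sqrt n,\ Q-y^\top gQ_*/\sqrt n),\qquad|y|\preceq1 .$$

This path stays local. To see this at $\theta_*$, use the chi-square distance on $\{p_*\le4p\}$ and the $L^1$ distance on its complement, whose $P_*$-probability is $O(H^2)$.

Integrating (B7) shows that $\mathcal L_n$ is quadratic along the path with Hessian $-I^g$, up to $O(n^{-c})$. For $g=0$ and $\theta_u=\theta_*+u/\sqrt n$, this reads

$$\mathcal L_n(\theta_u,Q)=\mathcal L_n(\theta_*,Q)+u^\top\{Z_n-\mathcal T(Q)\}-\tfrac12u^\top I^0u+O(n^{-c}),\tag{B8}$$

where $Z_n=\sqrt n\,\mathbb P_n\bar\psi^0$ and $\mathcal T(Q)=\sqrt n\int\bar\psi^0p_{\theta_*,Q}$.

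Let $F(u)=\sup_Q\mathcal L_n(\theta_u,Q)$ with floor $s$. By (B4), and (B8) at $Q_*$, we have $|F(u)|\preceq1$, and near-maximizers are local. By concavity, replacing a near-maximizer $Q$ by $(1-s)Q+sQ_*$ costs $\preceq s$. We may thus restrict to the convex set

$$\mathcal Q=\{Q\text{ with floor }s:\ Q\ge sQ_*,\ H(\theta_*,Q)\le n^{-1/2}(\log n)^K\}.$$

The path then gives a vector $a_1(u)$ with

$$F(u+y)\ge F(u)+a_1(u)^\top y-\tfrac12y^\top I^gy-O(n^{-c}).\tag{B9}$$

*Step 3: an upper bound for the profile.* Let $Q_0$ maximize $\Psi_u(Q)=\mathcal L_n(\theta_*,Q)-u^\top\mathcal T(Q)$ on $\mathcal Q$. If the maximum is not attained, use a sufficiently accurate approximate maximizer. For $Q\in\mathcal Q$, put $r=p_{\theta_*,Q}/p_{\theta_*,Q_0}$ and $\Delta\mathcal T=\mathcal T(Q)-\mathcal T(Q_0)$. The first-order condition at $Q_0$ gives

$$\Psi_{u+y}(Q)-\Psi_{u+y}(Q_0)\le-n\mathbb P_n(r-1-\log r)-y^\top\Delta\mathcal T.$$

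Let $\varphi$ be the residual from the linear regression of $\psi^0$ on $\chi$, multiplied by $1_{\mathcal O_n}$. By Lemma 2, $\mathbb P_n\varphi\varphi^\top\le I^0-2c_0\mathrm{Id}$ w.h.p., for some $c_0>0$. With $\bar r=\min(r,4)$ and $|t|\le1/2$,

$$r-1-\log r\ge\bar r-1-\log\bar r\ge t(\bar r-1)-t^2/2-|t|^3 .$$

Take $t=-y^\top\varphi/\sqrt n$. The Hellinger bounds give $\|\bar r-1\|_2\preceq n^{-1/2}$ and $\int(r-\bar r)p_{\theta_*,Q_0}\preceq1/n$. Since $\chi$ has mean zero under every $Q$, (B1) and (B5) yield

$$\sqrt n\,\mathbb P_n\varphi(\bar r-1)=\Delta\mathcal T+O(n^{-c}).$$

The terms in $\Delta\mathcal T$ therefore cancel. With (B8), we obtain a vector $a_2(u)$ such that

$$F(u+y)\le F(u)+a_2(u)^\top y-c_0|y|^2+O(n^{-c}).\tag{B10}$$

Together, (B9) and (B10) force $a_1-a_2=O(n^{-c})$. At a near-maximizer over the slant, (B9) forces the slant coordinate of $a_1$ to be $O(n^{-c})$. Maximize both inequalities over the slant coordinate of $y$. The Schur complement of $I$ is $\Sigma^{-1}$, so choosing $I^g$ close to $I$ proves (B6). ∎

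### B.4 Separating the scales

**Lemma 5.** *Let $\mathcal Z$ be an interval of scales whose logarithmic length is of order $\log n$. Suppose that $w_1,w_2\ge0$ have total mass $\preceq1$, and mass $O((\log n)^{1/3})$ on each $\mathcal A_j\cap\mathcal Z$. There is a function $0\le\varphi\le1$, equal to zero below $\mathcal Z$ and to one above it, such that*

$$w_3=\varphi w_1+(1-\varphi)w_2,\qquad w_4=(1-\varphi)w_1+\varphi w_2$$

*satisfy $\|\rho_{w_3,h}\|^2+\|\rho_{w_4,h}\|^2\le\|\rho_{w_1,h}\|^2+\|\rho_{w_2,h}\|^2+o(1)$.*

*Proof.* Take $\varphi=(1+\cos\omega)/2$. Here $\omega$ decreases from $\pi$ to $0$, linearly in $\log v$, over the middle third of $\mathcal Z$, and is constant elsewhere. Write $\mathcal E(w)=\|\rho_{w,h}\|^2$ and $\nu=w_1-w_2$. The increase is

$$\tfrac12\{\mathcal E(\nu\cos\omega)-\mathcal E(\nu)\}\le\tfrac12\{\mathcal E(\nu\cos\omega)+\mathcal E(\nu\sin\omega)-\mathcal E(\nu)\}.$$

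The right side is at most

$$\tfrac14\iint\langle\kappa_{v,h},\kappa_{v',h}\rangle\{\omega(v)-\omega(v')\}^2\,d|\nu|(v)\,d|\nu|(v').$$

By (A1), pairs inside $\mathcal Z$ contribute $O((\log n)^{-1/3})$. Any other contributing pair is separated by a third of $\mathcal Z$, so these pairs contribute $O(n^{-c})$. ∎

Since $w_3+w_4=w_1+w_2$, linear terms are unchanged. Suppose that two intervals in $[1/n,n]$ have intersection $\mathcal A\cap\mathcal A'=\mathcal Z$. Suppose also that the noise is $\preceq1$ on both intervals and $O((\log n)^{1/3})$ on $\mathcal Z$. Applying (A2) and Lemma 5 to the optimizers on each side gives

$$V_{\mathcal A\cup\mathcal A'}(h)+V_{\mathcal Z}(h)=V_{\mathcal A}(h)+V_{\mathcal A'}(h)+o(1).\tag{B11}$$

Put $f_0=c_*f_*(0)$, $v_0=\sqrt n\,\ell$ and $U=\sqrt n\,s_{31}$. Define $V^n$ in the same way as $V$, with $\xi$ replaced by

$$\xi_n(a)=n^{1/4}f_0^{-1/2}\,\mathbb G_n\{\delta\,a(x,\sqrt nR)\}.$$

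**Lemma 6.** *W.h.p., uniformly for $|h|\preceq1$,*

$$\mathrm{pl}_\ell(h)=\mathrm{pl}_s(h)+V^n_{[v_0,U]}(h)+C_n+o(1),$$

*where the random variable $C_n$ does not depend on $h$.*

*Proof.* By (B5), $|\xi_n(\kappa_{v,h})|\preceq1$ for $v_0\le v\le\sqrt n\,s_1$. If also $v\ge\sqrt n\,s_{32}$, it varies by $O(n^{-c})$ with $h$. On these larger scales, Rosenthal's inequality bounds every moment of $\xi_n(\kappa_{v,0})$ and of its derivative in $\log v$. Sobolev's inequality on each $\mathcal A_j$ and Markov's inequality then bound the field by $(\log n)^{1/3}$ w.h.p.

Near-maximizers for both profiles are local by (B4). Write such a mixing distribution as $Q=(1-|\nu|)Q^++\nu$, where $\nu$ is its restriction to scales below $s_1$ and $|\nu|$ is its mass. Define $w$ by

$$d\nu(\sigma)=f_*(0)\{\sigma/(nf_0)\}^{1/2}\,dw(v),\qquad v=\sqrt n\,\sigma .$$

By Lemma 3(b), $w$ has mass $\preceq1$. Hence $|\nu|\preceq(s_1/n)^{1/2}$ and $\Delta(Q^+)\preceq n^{-1/2}$.

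Now hold $(\theta,Q^+)$ fixed, and let $w$ be any measure of mass $\preceq1$ on $[v_0,\sqrt n\,s_1]$. Put

$$p^+=p_{\theta,Q^+},\qquad a=p_{\theta,\nu}/p^+-|\nu|,\qquad a_0=n^{-1/4}f_0^{-1/2}\delta\rho_{w,h}(x,\sqrt nR).$$

Since $Q^+$ is weakly close to $Q_*$, we have $p^+\ge c\exp(-Ke^2)$ at residual $e$. Thus, for a component with $\sigma\le s_1$, the ratio $p_{\theta,\sigma}/p^+$ is smaller than every power of $n$ outside

$$\{\delta=1,\ |e|\le s_1\log n\}\cup\{\delta=0,\ e\le s_1\log n\}.$$

On this set $p^+\ge c$, so the denominator can be bounded below when applying (B5). On the same set, Lemma 3(a) gives $|p_*/p^+-1|\preceq n^{-1/2}s_1^{-2}$. Together with (C2), these facts give

$$\|a\|_\infty+\|a_0\|_\infty\preceq(n\ell)^{-1/2},\qquad\|a-a_0\|_2=O(n^{-1/2-c}),\qquad n\|a_0\|_2^2=\|\rho_{w,h}\|^2+O(n^{-c}).$$

Also $P_*(p_{\theta,\sigma}/p^+-1)=\int p_{\theta,\sigma}(p_*/p^+-1)\,d\mu$. Hence $nP_*a=\int r\,dw$, where $r$ does not depend on $w$ and $|r(\sqrt n\sigma)|\preceq\sqrt\sigma\,s_1^{-2}$. Expanding $\sum_i\log\{1+a(O_i)\}$ and using (B5), we obtain

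$$\mathcal L_n(\theta,Q)=\mathcal L_n(\theta,Q^+)+\xi_n(\rho_{w,h})+\int r\,dw-\tfrac12\|\rho_{w,h}\|^2+O(n^{-c}).$$

For $\sigma\le s_6$, we have $r=O(n^{-c})$. Optimize this part of $w$ with the rest held fixed. The rest only decreases the linear term, so (A2) gives the mass bounds required by Lemma 5 on $\mathcal Z=\sqrt n[s_7,s_6]$.

Apply Lemma 5 to the weights for $\mathrm{pl}_\ell$ and $V^n_{\mathcal Z}$. Then apply it to the weights for $\mathrm{pl}_s$ and $V^n_{[v_0,\sqrt ns_6]}$. The two resulting inequalities give

$$\mathrm{pl}_\ell(h)+V^n_{\mathcal Z}(h)=\mathrm{pl}_s(h)+V^n_{[v_0,\sqrt ns_6]}(h)+o(1).$$

Finally, split the last program by (B11), with overlap $\sqrt n[s_{32},s_{31}]$. Every program whose scales are at least $\sqrt n\,s_{32}$ is constant in $h$ up to $O(n^{-c})$. ∎

### B.5 Conditional Gaussian approximation

Let $\mathcal S=\{\delta=1,\ |R|\le s_{30}\}$. Let the $\sigma$-field $\mathcal F$ record which observations lie in $\mathcal S$, together with all the other observations. Given $\mathcal F$, the $N_{\mathcal S}$ observations in this strip are independent with law $P_*(\cdot\mid\mathcal S)$. W.h.p., $N_{\mathcal S}=nP_*(\mathcal S)\{1+O(n^{-c})\}\asymp ns_{30}$.

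For local pairs with floor $s$, Lemma 3(a) gives $|\log(p_{\theta,Q}/p_*)|\preceq n^{-1/2}s^{-2}$ on $\mathcal S$. Replace each strip contribution to $\mathcal L_n$ by its conditional mean. By (B5), the total change is $\preceq s_{30}^{1/2}s^{-2}=s_1$.

Profiling over local pairs therefore gives an $\mathcal F$-measurable function that is within $O(n^{-c})$ of $-\mathrm{pl}_s$ w.h.p. From now on, $D$ denotes this function. It also satisfies (B6) w.h.p.

**Lemma 7.** *Let $D_1,\dots,D_j$ be a fixed number of $\mathcal F$-measurable functions, each of size $\preceq1$ on a domain in $\{|h|\preceq1\}$. On an $\mathcal F$-event of high probability, the conditional law of*

$$\big(\sup_h\{V^n_{[v_0,U]}(h)-D_i(h)\}\big)_{i\le j}$$

*is close to the law obtained with an independent white noise in place of $\xi_n$. Their Lévy distance is smaller than every negative power of $\log n$.*

*Proof.* By (A2), we may restrict to weights of mass $\preceq1$. Up to $O(n^{-c})$, we may then restrict $(h,w)$ to a net of log-cardinality $\preceq1$. Since $U/(\sqrt n\,s_{30})=s_1$, the variable $\xi_n(\rho_{w,h})$ differs by $O(n^{-c})$ from its conditionally centered sum over the strip.

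We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Consider $N$ independent centered vectors in $\mathbb R^p$ whose coordinates have variance one and are bounded by $B$. Their normalized sum and the Gaussian vector with the same covariance give every rectangle the same probability, up to $O(\{B^2\log^7(pN)/N\}^{1/6})$.

Here $N=N_{\mathcal S}$. The mass of $w$ is $\preceq\|\rho_{w,h}\|$, so $B^2\preceq s_{30}/\ell$. The error is thus $\preceq(n\ell)^{-1/6}$. The joint distribution function of the suprema is a rectangle probability.

It remains to compare the two Gaussian fields. Realize both from one white noise on $P(dx)\,du$. Apart from a common constant, their integrands are $\rho\sqrt{\bar G(0\mid x)}$ and $(\rho-\bar\rho)\sqrt q$. Here $\bar\rho$ is the conditional mean on the strip, and

$$q(x,u)=\frac{N_{\mathcal S}}{nP_*(\mathcal S)}\,\frac{f_*(u/\sqrt n)}{f_*(0)}\,\bar G(u/\sqrt n\mid x)\,1\{|u|\le\sqrt n\,s_{30}\}.$$

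By (C2), the integrands differ by $O(n^{-c})$ in $L^2$. A union bound over the net completes the proof. ∎

All these suprema are $\preceq1$ w.h.p. Lemma 7 therefore transfers their means, after truncation at a power of $\log n$, with error $o(1)$. By partitioning their range into small rectangles, it also transfers inequalities between them with slack $o(1)$.

Write $\hat h=\sqrt n\{\hat\vartheta(\ell)-\vartheta_*\}$. By (B4), $|\hat h|\le(\log n)^{K_0}$ w.h.p., for some $K_0\ge2$. Set $\hat h=0$ otherwise. Let $\mathcal B$ be the centered cube with half-side $(\log n)^{K_0+1}$.

By Lemma 6 and Markov's inequality, there is an $\mathcal F$-event of high probability on which (B6) and Lemma 7 hold and, conditionally w.h.p.,

$$\hat h\ \text{ maximizes }\ V^n_{[v_0,U]}-D\ \text{ on }\mathcal B\text{, up to }o(1).\tag{B12}$$

We call this the *good event*. Let $\tilde h$ be an $\mathcal F$-measurable minimizer of $D$, to within $1/n$. We may assume $|\tilde h|\le(\log n)^{K_0}$. Then (B6) gives $b(\tilde h)=O(n^{-c})$.

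## Appendix C: Proofs of Theorems 2 and 3

Write $V=V_{[v_0,U]}$, and similarly for $V^n$.

### C.1 Above the threshold

Let $v_0\to\infty$. By (A3) and (A4),

$$\sup_y\frac{|V(y)-V(0)|}{1+|y|^2}\to0\quad\text{in probability}.$$

By stationarity and Lemma 7, the supremum over $\mathcal B$ of $V^n(h)-V^n(\tilde h)-\frac12c_0|h-\tilde h|^2$ is $o_P(1)$. On the other hand, (B6) and (B12) give

$$c_0|\hat h-\tilde h|^2\le V^n(\hat h)-V^n(\tilde h)+o_P(1).$$

Hence $\hat h-\tilde h=o_P(1)$. This also applies to the floor $n^{-1/4}$, which proves sufficiency in Theorem 2(i).

For Theorem 3(i), center $x$, which changes only the meaning of $b_0$. Under every $(\theta_*,Q)$, the covariate is independent of $(R,\delta)$. The slope score is $x$ times a function of $(R,\delta)$. It is therefore orthogonal to the scores for $b_0$, $\lambda$ and $Q$, and the slope coordinates of $\mathcal T(Q)$ vanish. By (B8),

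$$\tilde h_\beta=(I^0_{\beta\beta})^{-1}Z_{n,\beta}+o_P(1).$$

This is the efficient expansion.

If $\lambda_*=0$ and there is no censoring, $\bar\psi^0$ is odd in $R$, while every $p_{\theta_*,Q}$ is even. Thus $\mathcal T=0$ and $I=I^0$. By (B8), w.h.p.,

$$\tilde h=(I^{-1}Z_n)_\vartheta+O(n^{-c}),\qquad D(h)=D(\tilde h)+\tfrac12|h-\tilde h|_*^2+O(n^{-c}).\tag{C}$$

Here the truncation of $Q_*$ changes $I$ by only $O(n^{-c})$. Indeed, it changes $p_*$ and $\dot p_*$ by less than every power of $n$ in $L^1(\mu)$, and the scores have bounded fourth moments. This proves sufficiency in Theorem 3(ii).

### C.2 At and below the threshold

Pass to a subsequence on which $v_0$ is bounded. We show that there is no unit vector $\mathbf a$ and no $\mathcal F$-measurable sequence $t_n$ such that

$$\hat h-t_n=O_P(1),\qquad\mathbf a^\top(\hat h-t_n)=o_P(1).\tag{$*$}$$

Taking $t_n=\tilde h$ will prove necessity in Theorem 2(i). For Theorem 2(ii), note that $n^{-1/2}\sum_i\varphi(O_i)$ differs from its conditional mean by $o_P(1)$, because $P_*(\varphi^21_{\mathcal S})\to0$. Thus $\sqrt n$-consistency and asymptotic linearity of $\mathbf a^\top\hat\vartheta$ would imply $(*)$. Necessity in Theorem 3(ii) then follows.

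Suppose that $(*)$ holds. Choose a large constant $r$. For each large $n$, fix a realization of $\mathcal F$ in the good event such that, conditionally,

$$P(|\hat h-t_n|\le r)\ge0.95,\qquad P\{|\mathbf a^\top(\hat h-t_n)|\le1\}\to1.$$

Translate so that $t_n=0$, and normalize $D(0)=0$. Let $M_{\rm all}$, $M_{\rm slab}$ and $M_y$ be the suprema of $V-D$ over $\mathcal B$, over $\mathcal B\cap\{|\mathbf a^\top h|\le1\}$ and over $\{|h-y|\le r\}$. By (B12) and Lemma 7,

$$P(M_0\ge M_{\rm all}-1)\ge0.9,\qquad P(M_{\rm slab}\ge M_{\rm all}-1)\to1.\tag{$**$}$$

*Distant balls are competitive.* Fix $y$, and put

$$N(y)=\sup_{|h-y|\le r}\{V(h)-b(0)^\top h\}.$$

By (B6), $|N(y)-M_y|$ is bounded by a constant depending on $y$. Hence $N(-y)-N(0)\le K_y$ with probability at least $0.9$. By stationarity, $N(0)-N(y)$ has the same law. After enlarging $K_y$, we obtain

$$P(M_y\ge M_{\rm all}-K_y)\ge0.8 .$$

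*A bounded change in the noise makes a distant ball win.* Fix $v_1\ge\sup_nv_0$ so large that $\langle\kappa_{v_1,y},\kappa_{v_1,h}\rangle\ge5/6$ whenever $|h-y|\le r$. Put $\kappa=\kappa_{v_1,y}$, and replace $\xi$ by $\xi+t\langle\kappa,\cdot\rangle$ with $t>0$. The $O_P(1)$ terms below are uniform in $n$ and $t$.

For $|h-y|\le r$, add $t\kappa_{v_1,h}$ to the old optimizer $\rho$. The value increases by at least

$$t^2/3+t\,\xi(\kappa_{v_1,h})-t\langle\kappa_{v_1,h},\rho\rangle .$$

By (A1)–(A3), $M_y$ therefore increases by at least $t^2/3-tO_P(1)$.

At any $h$, the increase is at most $t\langle\kappa,\rho'\rangle$, where $\rho'$ is the new optimizer. By (A1),

$$\epsilon_j(h):=\sup_{v\in\mathcal A_j}\langle\kappa,\kappa_{v,h}\rangle\lesssim e^{-|j|/4}(1+|h-y|)^{-1/4},$$

with a constant depending on $v_1$. By (A2),

$$\langle\kappa,\rho'\rangle\lesssim\sum_j\epsilon_j(h)\{X_j(h)+t\epsilon_j(h)\}.$$

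Choose $y$ to be a large fixed multiple of $\mathbf a$. Then (A3) shows that $M_{\rm slab}$ increases by at most $t^2/6+tO_P(1)$.

For a large fixed $t$, the event $M_{\rm slab}<M_{\rm all}-1$ thus has probability at least $1/2$ under the shifted noise. The Cameron–Martin density of the shift has second moment $e^{t^2}$. Under the original noise, the event therefore has probability at least $e^{-t^2}/4$. This contradicts $(**)$. ∎

## Appendix D: Proof of Theorem 4

### D.1 The expected maximum

Work on the good event, and normalize $\inf_{\mathcal B}D=0$. For $1/n\le v\le2$, define

$$\mathcal G(v,D)=E\sup_h\{V_{[v,U]}(h)-D(h)\}-EV_{[v,U]}(0).$$

The expectations are over the white noise, and $D=\infty$ outside $\mathcal B$. We first show that, uniformly in $v$ and $D$,

$$\mathcal G(v,D)=\Gamma\log(1/v)+o(\log n).\tag{D1}$$

Let $\Lambda$ be a sufficiently large power of $\log n$. For the upper bound, use $V_{[v,U]}\le V_{[v,\Lambda]}+V_{[\Lambda,U]}$. By (A4), the second term is constant on $\mathcal B$ up to $o(1)$ in mean. Therefore

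$$\mathcal G(v,D)\le M\{\log(\Lambda/v)\}+m\{\log(U/\Lambda)\}-m\{\log(U/v)\}+o(1).$$

For the lower bound, suppose that $v<\Lambda^{-2}$. Restrict $h$ to a cube of side $\Lambda^{-2}$ at $\tilde h$, and add the optimizers for $[v,\Lambda^{-2}]$ and $[\Lambda^{-1},U]$. The cross term, the penalty and the variation of the second program are negligible, by (A1), (B6) and (A4). Hence

$$\mathcal G(v,D)\ge M\{\log(\Lambda^{-2}/v)\}+m\{\log(U\Lambda)\}-m\{\log(U/v)\}-o(1).$$

For $v\ge\Lambda^{-2}$, use $\mathcal G\ge0$. The limits in Appendix A now give (D1).

Next, replacing $U$ by any $U'\in[U/2,n]$ changes $\mathcal G$ by $o(1)$. Indeed, (B11) and (A4) show that, w.h.p., the resulting change in $V$ is constant in $h$ up to $o(1)$. The exceptional event is negligible in expectation by (A2) and (A3).

For $q\in[1/2,2]$ and $|y|\preceq1$, put $D_q(h)=D\{y+q(h-y)\}$. Scale invariance and the preceding observation give

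$$\mathcal G(v,D_q)=\mathcal G(qv,D)+o(1).$$

Use $\hat h$ as a candidate in $\sup(V^n-D_q)$. By (B12) and Lemma 7, for any $\mathcal F$-measurable $y$ with $|y|\le(\log n)^{K_0}$,

$$\mathcal G(v_0,D)-\mathcal G(qv_0,D)\le E\{D_q(\hat h)-D(\hat h)\mid\mathcal F\}+o(1).\tag{D2}$$

### D.2 Part (i)

Fix the floor and $q\in(1,2]$. Take $y=\bar h=E_*(\hat h\mid\mathcal F)$. Adding the upper bound in (B6) to the same bound with its two points exchanged gives

$$\{b(\hat h)-b(\bar h)\}^\top(\hat h-\bar h)\le(1+\eta)|\hat h-\bar h|_*^2+o(1).$$

Another use of (B6) yields

$$D_q(\hat h)-D(\hat h)\le(q-1)b(\bar h)^\top(\hat h-\bar h)+\tfrac12(1+\eta)(q^2-1)|\hat h-\bar h|_*^2+o(1).$$

The first term has conditional mean zero. By (D2),

$$E_*(|\hat h-\bar h|_*^2\mid\mathcal F)\ge\frac{2\{\mathcal G(v_0,D)-\mathcal G(qv_0,D)\}}{(1+\eta)(q^2-1)}-o(1).$$

The function $D$ does not depend on the floor, and $\log v_0$ is uniform on an interval of length $(a_2-a_1)\log n$. When the difference of the two values of $\mathcal G$ is integrated, only two end intervals of length $\log q$ remain. By (D1), its average is $\Gamma\log q+o(1)$.

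Let $q\downarrow1$ and $\eta\downarrow0$. For each $\eta'>0$, the conditional variance, averaged over $A$, is then at least $\Gamma-\eta'$ with probability tending to one.

The laws $P^g_{n,y}$ are contiguous to the true law, since the submodel is differentiable in quadratic mean. On the strip, their one-observation densities differ from $p_*$ by a factor $1+O(n^{-1/2})$. On the good event, the conditional laws given $\mathcal F$ therefore differ by $O(s_{30}^{1/2})$ in total variation.

Consequently, on that event, the conditional risk under $P^g_{n,y}$ is

$$|\bar h-y_\vartheta|_*^2+E_*(|\hat h-\bar h|_*^2\mid\mathcal F)+o(1).$$

In this submodel, $\vartheta_*+\bar h/\sqrt n$ is a randomized estimator. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds its local minimax risk, for every bounded bowl-shaped loss, below by the risk of $N(0,[(I^g)^{-1}]_{\vartheta\vartheta})$.

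Apply this theorem to $\min(|\cdot|_*^2,K')$. Then let $K'\to\infty$ and $I^g\to I$. The first term contributes at least $d$ and the second at least $\Gamma$. Theorem 1 gives $d+\Gamma>2d$.

### D.3 Part (ii)

By (C), $E|\tilde h|_*^2\to d$. If $a<1/2$, (A2) and (B5) show that $V^n$ is constant on $\mathcal B$ up to $O(n^{-c})$ w.h.p. Thus $\hat h-\tilde h=o(1)$ w.h.p., and $\mathcal R_n(a)\to d$.

Now let $a>1/2$. By (C), we may take $D(h)=\frac12|h-\tilde h|_*^2$. By (A2) and (A3), extending its domain to $\mathbb R^d$ changes $\mathcal G$ by $o(1)$. Stationarity then removes $\tilde h$. Denote the resulting deterministic function by $\mathcal G_n(v)$.

Translating the penalty does not change the expected Gaussian maximum. The argument for (D2) therefore gives

$$E\{D(\hat h+u)-D(\hat h)\mid\mathcal F\}\ge-o(1)$$

for $\mathcal F$-measurable $u$ with $|u|\le2(\log n)^{K_0}$. Taking $u=-E(\hat h-\tilde h\mid\mathcal F)$ shows that this conditional mean is $o(1)$. Hence

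$$\mathcal R_n(a)=d+E|\hat h-\tilde h|_*^2+o(1).$$

Apply (D2) with $y=\tilde h$, first with $q>1$ and then with $1/q$. For $v_n=n^{1/2-a}$, we obtain

$$\frac{2\{\mathcal G_n(v_n)-\mathcal G_n(qv_n)\}}{q^2-1}-o(1)\le\mathcal R_n(a)-d\le\frac{2\{\mathcal G_n(v_n/q)-\mathcal G_n(v_n)\}}{1-q^{-2}}+o(1).$$

The function $\mathcal G_n$ depends on $n$ only through $U$. For $N\le n\le N^2$, we may therefore replace it by $\mathcal G_N$ with error $o(1)$.

Average these inequalities over $N\le n\le N^2$ with weights $1/n$. The sums may be replaced by integrals in $\log v$, because $\mathcal G_N$ is a difference of monotone functions of polylogarithmic size. By (D1), both differences in braces have average $\Gamma\log q+o(1)$. Letting $q\downarrow1$ gives

$$\frac1{\log N}\sum_{N\le n\le N^2}\frac{\mathcal R_n(a)}n\to d+\Gamma .$$

Splitting $\{2,\dots,N\}$ at $N^{1/2},N^{1/4},\dots$ completes the proof. ∎
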